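# Efficient weighting for spillover effects with unmeasured cluster-level confounders and an unknown propensity score

Claude

*Autonomous unpublished manuscript*

**Abstract.** In clustered observational studies, the outcome of a unit may respond to the number of treated units in its cluster. Unmeasured cluster-level confounders make such spillover effects hard to learn, because adjusting for the cluster also absorbs that number. We show that, under latent ignorability, the problem is governed by the multiple correlation $\rho$ between the number treated and the score for the latent cluster effects, which may be multivariate. If $\rho=1$, the spillover effect is not identified at any cluster size. If $\rho<1$, we construct a weighting estimator that is asymptotically normal with standard error of order $(n/m)^{1/2}$, from $m$ clusters of size $n$, once $n$ exceeds a power of $\log m$. It needs no instrument, no outcome model and no specified form for the analytic propensity score. It attains, including the constant, the minimax bound that applies when the propensity score is known. Not observing the cluster effects inflates the variance by the factor $1/(1-\rho^2)$. In generalized linear mixed effects models for the treatment, the logistic link is the only analytic link for which estimation fails.

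## 1 Introduction

Observational data in medicine and the social sciences are often collected in clusters, such as villages, schools or hospitals. This structure brings two difficulties. First, unrecorded features of a cluster may affect both treatments and outcomes. Yang (2017) addressed this under latent ignorability, by calibrating propensity score weights so that every cluster-level variable is balanced, whether observed or not; see also Skinner and D'Arrigo (2011), Arkhangelsky and Imbens (2024) and Ben-Michael et al. (2026). Second, the treatment of one unit may affect the others (Hudgens and Halloran, 2008). Weighting and efficient estimators for this setting were developed by Tchetgen Tchetgen and VanderWeele (2012), Perez-Heydrich et al. (2014) and Lee et al. (2023), assuming that all confounders are measured. Yang (2017) ended with two open problems: an efficiency theory for clustered data, and an extension of calibration to interference.

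The two difficulties compound each other. Suppose that villages with high vaccine coverage have less disease. Coverage may protect the residents, or good local health services may both raise coverage and reduce disease. Balancing within villages cannot separate these explanations, because coverage is itself a village-level variable. This is the problem of correlated effects of Manski (1993). Existing remedies use instruments (Vazquez-Bare, 2023), negative controls (Egami and Tchetgen Tchetgen, 2024), or a linear outcome model together with variation in group size or variance restrictions (Lee, 2007; Graham, 2008).

In this article, we determine when latent ignorability suffices for learning a spillover effect, and how precisely the effect can then be estimated. The main idea is that *who* is treated, given *how many* are treated, carries information about the latent cluster effects and is unrelated to the outcomes once those effects are fixed. It can therefore be used to separate the expected number of treated units from the chance variation around it. We turn this idea into weights, calibrate an unknown propensity score to build them, and prove that the resulting estimator is asymptotically minimax. The idea fails when a change in the latent effects multiplies the treatment odds of all units by one factor, and we show that every other method then fails too. The logistic random intercept model, the usual choice in applications, is such a case.

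## 2 Basic Setup

### 2.1 Observed data structure

We observe $m$ independent and identically distributed (i.i.d.) clusters of $n$ units, and omit the cluster index $i$ when possible. Unit $j$ has covariates $X_j\in\mathbb R^p$, a treatment $A_j\in\{0,1\}$ and an outcome $Y_j\in[-1,1]$. Write $X=(X_1,\dots,X_n)$, $A=(A_1,\dots,A_n)$, $S=\sum_jA_j$, $S_j=S-A_j$ and $\bar Y=n^{-1}\sum_jY_j$.

### 2.2 Models and assumptions

We allow interference of the stratified form of Hudgens and Halloran (2008).

**Assumption 1 (Stratified interference).** There are potential outcomes $Y_j(a,s)\in[-1,1]$ such that $Y_j=Y_j(A_j,S_j)$.

Let $\mathcal Y$ collect the potential outcomes in a cluster. Let $U$ be a latent cluster effect with support $\mathcal U\subset\mathbb R^q$. As in the random effects formulation of Yang (2017), the $X_j$ are i.i.d. and independent of $U$.

**Assumption 2 (Latent ignorability).** Given $(X,U,\mathcal Y)$, the treatments are independent, and $A_k=1$ with probability $p_k=e(X_k,U)\in(0,1)$.

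The conditional distribution of $\mathcal Y$ given $(X,U)$, which we call the *outcome law*, is unrestricted. Outcomes may depend on $U$, on further latent variables and on each other. They may also depend on the covariates of all units, so those covariates are not instruments.

The function $e$ is unknown. Since $U$ is latent, we must fix its labelling.

**Assumption 3 (Labelling).** For a known bounded function $\phi$ with values in $\mathbb R^q$, $E\{\phi(X_k)A_k\mid U\}=U$.

This can be arranged by relabelling whenever $u\mapsto E\{\phi(X_1)e(X_1,u)\}$ is one-to-one with nonsingular derivative. For $q=1$ and $\partial e/\partial u>0$, take $\phi=1$. Section 5 treats random slopes. Appendix A gives the regularity conditions, of which the main one is that $e$ is analytic.

Our target is the marginal spillover effect
$$
\theta=E\Big[\frac1n\sum_{j=1}^nY_j\sum_{k\ne j}(A_k-p_k)\Big].\tag{1}
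$$
Suppose that the treatment odds of all cluster-mates of a unit are multiplied by $\exp(t)$, an incremental intervention in the sense of Kennedy (2019). Then $\theta$ is the derivative of the mean outcome at $t=0$. Equivalently,
$$
\theta=\frac1n\sum_j\sum_{k\neq j}E\big[p_k(1-p_k)\{Y_j(A_j,S_j-A_k+1)-Y_j(A_j,S_j-A_k)\}\big],
$$
which is the average indirect effect of Hu et al. (2022) with overlap weights. If $Y_j(a,s)$ is linear in the treated fraction $s/(n-1)$ with a common slope, then $\theta$ is that slope times $E\{p_1(1-p_1)\}$.

For the efficiency statement, fix $B>0$ and call an outcome law *smooth* if
$$
E\{|Y_j(a,s+1)-Y_j(a,s)|\mid X,U\}\le B/n\quad\text{for all }j,a,s.
$$
This allows binary outcomes and does not restrict the dependence on $X$ or $U$.

### 2.3 Weighting by the recentered exposure

If the $p_k$ were known, (1) would give an unbiased estimator. It weights $Y_j$ by the recentered exposure $S_j-\sum_{k\ne j}p_k$, as in Borusyak and Hull (2023). Ordinary estimates of $U$ cannot be substituted, because they absorb the chance variation in $S$ on which (1) relies. Under a logistic fixed effects fit, for example, the fitted probabilities add up to $S$ exactly.

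To measure how much variation is absorbed, let $d=e(1-e)$ and $\omega=\nabla_u\operatorname{logit}e$. Writing $E_x$ for the expectation over $X_1$ at a fixed $u$, define
$$
v(u)=E_x(d),\quad \lambda(u)=E_x(d\omega),\quad I(u)=E_x(d\omega\omega^{\mathrm T}),\quad b=I^{-1}\lambda,\quad \rho^2=\frac{\lambda^{\mathrm T}b}{v}.
$$
Differentiating Assumption 3 shows that $I(u)$ is nonsingular. Given $U=u$, $\rho(u)$ is the multiple correlation between $\sum_k(A_k-p_k)$ and the score $\sum_k\omega(X_k,u)(A_k-p_k)$. It does not depend on the labelling, and
$$
E_x\{d(1-b^{\mathrm T}\omega)^2\}=v(1-\rho^2).\tag{2}
$$
Thus $\rho(u)=1$ exactly when some direction of change in $u$ raises the log odds of all units equally.

## 3 Proposed methodology

### 3.1 The new weighting estimator

Suppose that $\rho<1$, and consider
$$
W=\sum_{k=1}^n\alpha(X_k,U)(A_k-p_k),\qquad\alpha=\frac{1-b^{\mathrm T}\omega}{1-\rho^2}.
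$$
Since $E_x(d\alpha)=v$, $W$ has the same covariance with $S$ as the recentered exposure has. Since $E_x(d\alpha\omega)=0$, it is insensitive to $U$ to first order. By (2),
$$
E(W^2)=nV,\qquad V=E\Big\{\frac{v(U)}{1-\rho^2(U)}\Big\}.\tag{3}
$$

First-order insensitivity is not enough, because the standard error $(n/m)^{1/2}$ can be smaller than every power of $1/n$. We therefore build observable weights that are close to $W$ and remove the confounding to all orders. Put $K=L=\lceil(\log m)^2\rceil$ and $m_1=\lceil m/\log m\rceil$. The first $m_1$ clusters form a training sample.

**Step 1. Calibrate the propensity score.** Let $\xi_k=\phi(X_k)A_k$. For a polynomial $\psi(x,u)$, obtain $\psi^\sharp_k$ from $\psi(X_k,u)$ by replacing each monomial $u_{l_1}\cdots u_{l_r}$ with the average of $\xi_{k_1l_1}\cdots\xi_{k_rl_r}$ over distinct $k_1,\dots,k_r\ne k$. Then $E(\psi_k^\sharp\mid X_k,A_k,U)=\psi(X_k,U)$. Let $\hat e$ be the polynomial of degree at most $L$ that solves the linear balancing equations
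$$
\sum_{i\le m_1}\sum_{k=1}^n\{A_{ik}\psi^\sharp_{ik}-(\hat e\psi)^\sharp_{ik}\}=0\quad\text{for all $\psi$ of degree at most }L.\tag{4}
$$
Put $\hat\omega=\nabla_u\operatorname{logit}\hat e$.

**Step 2. Obtain a pilot value and an outcome adjustment.** Split $\{1,\dots,n\}$ into sets $H,G_1,\dots,G_K$ of size $\lceil n^{3/4}\rceil$ and a main group $G_0$ containing the rest. In each cluster, let $\hat u$ be the average of $\xi_k$ over $H$. Let $\mathcal C$ be the cell containing $\hat u$ in a grid of side $n^{-1/(8q)}$. Let $\hat y(\mathcal C)$ be the mean of $\bar Y$ over the training clusters in that cell, or zero if there are none.

**Step 3. Recenter the exposure.** Let $D$ be either a single unit $\{j\}$ or the set $H$. For $r=0,\dots,K$, put
$$
T_r=\sum_{k\in G_r\setminus D}\hat\omega(X_k,\hat u)A_k.
$$
Let $t_r(z)$ be the expectation of $T_r$, *given the number treated in* $G_r\setminus D$, when unit $k$ is treated with probability $\hat e(X_k,z)$. Define
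$$
J_r=\nabla t_r(\hat u),\qquad g_r(z)=J_r^{-1}\{t_r(z)-t_r(\hat u)\},\qquad \hat g_r=J_r^{-1}\{T_r-t_r(\hat u)\}.
$$
For an analytic function $F$, let $QF$ be the row vector of difference quotients
$$
(QF)_l(z)=\frac{F(z_1,\dots,z_l,\hat u_{l+1},\dots,\hat u_q)-F(z_1,\dots,z_{l-1},\hat u_l,\dots,\hat u_q)}{z_l-\hat u_l},
$$
so that $F(z)=F(\hat u)+QF(z)(z-\hat u)$. Applied to each coordinate of $g_r$, this gives a $q\times q$ matrix $Qg_r$. Now set
$$
F_0(z)=\sum_{k\notin D}\hat e(X_k,z),\qquad F_{r+1}(z)=QF_r(z)\{Qg_r(z)\}^{-1}\hat g_r,\tag{5}
$$
$$
w_D=\sum_{k\notin D}A_k-\sum_{r=0}^{K+1}F_r(\hat u).
$$
If any of these quantities is undefined, set $w_D=0$.

The proposed estimator is
$$
\hat\theta=\frac1{m-m_1}\sum_{i>m_1}Z_i,\qquad Z=\frac1n\sum_{j=1}^nw_{\{j\}}Y_j-\hat y(\mathcal C)\,w_H.\tag{6}
$$
The second term of $Z$ cancels the leading effect of estimating $e$.

**Remark 1.** The weight $W$ is an analogue, for binary treatments, of the granular instruments of Gabaix and Koijen (2024). Given the group counts, the identities of the treated units act as a proxy for $U$ in the sense of Miao et al. (2018). Using several treatments to learn a shared confounder was proposed by Wang and Blei (2019), and D'Amour (2019) showed that this fails without further restrictions. Here the restriction is Assumption 1.

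**Remark 2.** Equation (4) is a corrected score equation (Nakamura, 1990). The recursion (5) is related to higher-order removal of incidental parameter bias in panel data (Bonhomme et al., 2024; Beyhum et al., 2026). The additional requirement here is that the correction be unbiased conditionally on the exposure, on which the outcome depends in an arbitrary way.

## 4 Main results

We first explain why (5) works, taking $\hat e=e$. Condition on $(X,U,\mathcal Y)$, on the treatments in $H\cup\{j\}$ and on the number treated in each $G_r\setminus\{j\}$. This fixes $S_j$ and $Y_j$, and leaves the $\hat g_r$ independent with means $g_r(U)$. Each $F_r$ is multilinear in $\hat g_0,\dots,\hat g_{r-1}$, so taking expectations replaces $\hat g_r$ by $g_r(U)$. After this replacement, (5) gives $F_{r+1}(U)=F_r(U)-F_r(\hat u)$. The sum of the $F_r(\hat u)$ therefore telescopes to $F_0(U)=\sum_{k\ne j}p_k$, up to a remainder that is geometrically small in $K$. Hence $w_{\{j\}}Y_j$ has almost the expectation required by (1), whatever the outcome law.

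Let $\bar y(\mathcal C)=E(\bar Y\mid\mathcal C)$, $\zeta=W\{\bar Y-\bar y(\mathcal C)\}$ and $\sigma_m^2=\mathrm{var}(\zeta)/n$. By (3), $\sigma_m^2\le4V$.

**Theorem 1.** *Suppose that Assumptions 1–3 and Condition A1 hold, and that $\rho<1$ on $\mathcal U$. There is a constant $C_0$, depending only on $p$ and $q$, with the following property. If $m\to\infty$, $n\ge(\log m)^{C_0}$ and $n/m\to0$, then along every sequence of outcome laws*
$$
(m/n)^{1/2}(\hat\theta-\theta)=(mn)^{-1/2}\sum_{i>m_1}(\zeta_i-E\zeta_i)+o_p(1).\tag{7}
$$
*The bounded Lipschitz distance between the distribution of (7) and $\mathcal N(0,\sigma_m^2)$ tends to zero. If the outcome laws are smooth, then $\sigma_m^2\le V+o(1)$.*

The next theorem shows that $V$ cannot be reduced, and that a condition on $\rho$ and a growing cluster size are both needed. By a loss we mean a bounded continuous function $l(x)$ that is a nondecreasing function of $|x|$.

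**Theorem 2.** *Suppose that Assumptions 1–3 and Condition A1 hold. The following statements are true even if $e$ and the distributions of $X$ and $U$ are known.*

*(i) If $\rho<1$ on $\mathcal U$, $n\to\infty$ and $n/m\to0$, then for every loss $l$ and every sequence of estimators $\tilde\theta$,*
$$
\liminf\ \sup_{\text{smooth outcome laws}}E\,l\{(m/n)^{1/2}(\tilde\theta-\theta)\}\ \ge\ E\,l\{\mathcal N(0,V)\}.
$$

*(ii) If $\rho=1$ on a nonempty open subset of $\mathcal U$, there is $c>0$ with the following property. For every $n\ge2$, a single distribution of the observed data is generated by smooth outcome laws whose values of $\theta$ cover $[-c,c]$.*

*(iii) Whatever the value of $\rho$, there is $C$ such that, for every $n\geq 2$, two smooth outcome laws generate the same observed data distribution and have values of $\theta$ that differ by at least $\exp(-Cn)$. Hence the rate $(n/m)^{1/2}$ requires $n$ to be at least of order $\log m$.*

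The proofs are in the Appendix. By Theorem 1, $\hat\theta$ attains the bound in (i) for every loss, so ignorance of the propensity score has no asymptotic minimax cost. The infeasible weights of Section 2.3 have variance $(n-1)E\{v(U)\}$. Comparing this with (3), the cost of not observing $U$ is the factor $1/(1-\rho^2)$. The rate worsens with $n$ because chance moves the treated fraction by only about $n^{-1/2}$.

For variance estimation, let $n\hat\sigma^2$ be the sample variance of the $Z_i$. The proof of Theorem 1 also gives $\hat\sigma^2-\sigma_m^2=o_p(1)$. Thus $\hat\theta\pm1.96\,\hat\sigma(n/m)^{1/2}$ is an asymptotic 95% confidence interval whenever $\sigma_m$ stays away from zero.

## 5 Application to generalized linear mixed effects models

Consider the treatment model
$$
e(x,u)=h\{x^{\mathrm T}\gamma+\phi(x)^{\mathrm T}u\},\qquad\phi(x)=(1,x_1,\dots,x_{q-1})^{\mathrm T},\tag{8}
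$$
where $q\le p$, $\gamma_p\ne0$, and $h:\mathbb R\to(0,1)$ is real analytic with $h'>0$. The case $q=1$ is the model of Yang (2017), and $q>1$ adds random slopes. We call $h$ logistic if $\operatorname{logit}h$ is affine.

**Corollary 1.** *Suppose that Assumptions 1 and 2, Condition A1(i)–(ii) and model (8) hold. If $h$ is logistic, then $\theta$ is not identified for any $n\ge2$. For every other $h$, Theorem 1 and Theorem 2(i) apply, and the estimator (6) is asymptotically minimax without using $h$, $\gamma$ or the distribution of $U$.*

*Proof.* The map $u\mapsto E\{\phi(X_1)e(X_1,u)\}$ is analytic and has the positive definite derivative $E(h'\phi\phi^{\mathrm T})$. It is therefore one-to-one with an analytic inverse, and Assumption 3 and Condition A1 hold after relabelling.

In the original labelling, $\omega=(\operatorname{logit}h)'\phi(x)$, with the derivative evaluated at the index in (8). If $h$ is logistic, the first coordinate of $\omega$ is constant, so $\rho\equiv1$. Conversely, if $\rho(u)=1$, then (2) gives $b^{\mathrm T}\omega(x,u)=1$ for all $x$. Varying $x_p$ changes the index and leaves $\phi(x)$ fixed. Hence $(\operatorname{logit}h)'$ is constant on an interval, and so everywhere. $\square$

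The probit and complementary log-log links thus permit estimation of spillover effects. This reverses the familiar situation for slope parameters with two observations per cluster, where only the logistic link gives positive information (Chamberlain, 2010). Under the logistic link, $S$ is sufficient for the random intercept. That makes the intercept easy to eliminate, but it leaves no other information from which to learn it.

## 6 Discussion

The results place no model on the outcomes, but they rely on the treatment model. Treatments must be conditionally independent given a latent effect of known dimension. The condition $\rho<1$ concerns the treatment model only. When it holds narrowly, as it can for a probit link, $V$ is large, and Theorem 2 shows that no estimator avoids this.

Several questions remain. Since $\rho^2$ is analytic, either $\rho\equiv1$ or $\rho<1$ almost everywhere. Our results do not cover the case where $\rho=1$ on a nonempty null set, which cannot occur in (8). We have not optimized $C_0$, so there is a gap between the necessary cluster size $\log m$ and the sufficient size $(\log m)^{C_0}$. The tuning constants were chosen for the proofs, and we have not studied finite-sample performance. It would also be useful to treat policy changes that are not marginal, and clustered survey designs.

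## Appendix

### Appendix A. Regularity conditions

**Condition A1.** (i) $X_1$ has support $\mathcal X=[-1,1]^p$ and a density bounded away from zero there. (ii) $\mathcal U$ is the image of a closed cube under a diffeomorphism, and $U$ has a positive, continuously differentiable density $f$ on $\mathcal U$. (iii) $e$ extends holomorphically to a complex neighborhood of $\mathcal X\times\mathcal U$.

The function $e$ and the distributions of $X_1$ and $U$ are fixed, while the outcome law may change with $m$. Constants $c$ and $C$ never depend on the outcome law. We write $\tilde O(a)$ for a quantity bounded by $Ca$ times a power of $\log m$, where the power depends only on $p$ and $q$. A quantity is *negligible* if it is $O(m^{-k})$ for every $k$. We take $C_0$ so large that each of the finitely many terms of the form $\tilde O(n^{-c})$ below tends to zero.

### Appendix B. Three lemmas

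Let $\mathcal U^+$ be the set of $z\in\mathbb C^q$ within distance $L^{-2}$ of $\mathcal U$ in the maximum norm.

**Lemma 1.** *There is a deterministic $\delta=\tilde O\{(mn)^{-1/2}\}$, with $\delta\geq (mn)^{-1/2}$, such that with probability tending to one, (4) has a unique solution and $|\hat e-e|\le\delta$ on $\mathcal X\times\mathcal U^+$.*

*Proof.* Let $\|\cdot\|$ be the supremum norm on $\mathcal X\times\mathcal U$. Every point of this set lies in a cone of fixed shape contained in the set. Markov's inequality for convex bodies (Wilhelmsen, 1974) therefore gives $\|\nabla\psi\|\le CL^2\|\psi\|$ for polynomials of degree at most $2L$. This has two consequences. First, $|\psi|\ge\|\psi\|/2$ on a set of probability at least $cL^{-2(p+q)}$, so $\|\psi\|\le CL^{p+q}\{E\psi^2(X_1,U)\}^{1/2}$. Second, by iterating the inequality in Taylor's formula, $|\psi|\le C\|\psi\|$ on $\mathcal X\times\mathcal U^+$.

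Compact real sets are polynomially convex. By the Bernstein–Walsh theorem (Siciak, 1962), there are real polynomials $e_L$ of degree at most $L$ with $|e_L-e|\le C\exp(-cL)$ on a fixed complex neighborhood of $\mathcal X\times\mathcal U$. This error is negligible.

Expand $\psi(X_k,\cdot)$ about $U$. The operation $\sharp$ turns a product of $r$ coordinates of $u-U$ into a U-statistic of order $r$ in the centered variables $\xi_l-U$. Given $U$, this U-statistic is degenerate, and its $L_2$ norm is at most $C^r\binom{n-1}{r}^{-1/2}\le C^r(r/n)^{r/2}$. Since $r^{r/2}\le r!$,
$$
\|\psi^\sharp_k-\psi(X_k,U)\|_2\le\|\psi\|\sum_{r\ge1}(CL^2n^{-1/2})^r=\|\psi\|\,\tilde O(n^{-1/2}).\tag{A1}
$$

Let $\psi_1,\dots,\psi_M$ be a basis of the polynomials of degree at most $L$, orthonormal under the law of $(X_1,U)$. Both $M$ and the $\|\psi_a\|$ are $\tilde O(1)$. If $\nu$ is the coefficient vector of $\hat e-e_L$, then (4) reads $\hat\Gamma\nu=\hat\eta$. Here $\hat\Gamma_{aa'}$ is the training average of $(\psi_a\psi_{a'})_k^\sharp$, and $\hat\eta_a$ is the training average of $A_k(\psi_a)_k^\sharp-(e_L\psi_a)_k^\sharp$.

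The matrix $\hat\Gamma$ has the identity as its mean, and its entries have variance $\tilde O(1/m)$. It thus converges to the identity in operator norm, in probability. The contribution of one cluster to $\hat\eta_a$ has the negligible mean $E\{(e-e_L)\psi_a\}$. By (A1), this contribution equals $n^{-1}\sum_k(A_k-p_k)\psi_a(X_k,U)$ up to $\tilde O(n^{-1/2})$ in $L_2$, so its own $L_2$ norm is $\tilde O(n^{-1/2})$. Hence $E|\hat\eta|^2=\tilde O\{1/(mn)\}$. Chebyshev's inequality, with one more factor $\log m$, and the two consequences above complete the proof. $\square$

**Lemma 2.** *Let $A_1,\dots,A_N$ be independent, with success probabilities $p_k\in[c,1-c]$, and put $d_k=p_k(1-p_k)$. Condition on $\sum_kA_k=s$, where $|s-\sum_kp_k|\le N\eta$, $\eta$ is small and $N$ is large. Let $\pi_k$ be the conditional mean of $A_k$.*

*(a) For some $\tau=O(\eta)$ common to all $k$, $\pi_k=p_k+\tau d_k+O(\eta^2+N^{-1})$.*

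*(b) For real numbers $\nu_k,\nu_k'$, and with $\bar\nu=\sum_k d_k\nu_k/\sum_k d_k$,*
$$
\mathrm{cov}\Big(\sum_k\nu_kA_k,\sum_k\nu'_kA_k\ \Big|\ \sum_k A_k=s\Big)=\sum_kd_k(\nu_k-\bar\nu)\nu_k'+O\{(1+N\eta)\max|\nu_k|\max|\nu'_k|\}.
$$

*(c) As a function of the odds $o_1,\dots,o_N$, $\pi_k$ extends holomorphically to the region where all $|\arg o_l|<\pi/4$, and $|\pi_k|\le1$ there.*

*Proof.* Adding a constant $\tau$ to all log odds does not change the conditional law. Choose $\tau=O(\eta)$ so that the new probabilities $p_k^*$ sum to $s$, and put $d_k^*=p_k^*(1-p_k^*)$. The conditional law is then rejective sampling (Hájek, 1964). By Theorem 1 and equation (2.11) of Boistard et al. (2012), its inclusion probabilities satisfy, uniformly in $k\neq l$,
$$
\pi_k=p_k^*+O(N^{-1}),\qquad\pi_k\pi_l-\pi_{kl}=\frac{d_k^*d_l^*}{\sum_jd_j^*}+O(N^{-2}).
$$
The first formula gives (a). Since the sum is fixed, the covariance in (b) equals $\frac12\sum_{k\ne l}(\pi_k\pi_l-\pi_{kl})(\nu_k-\nu_l)(\nu_k'-\nu_l')$. The second formula and $d_k^*=d_k+O(\eta)$ give (b).

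For (c), we use the half-plane property of the elementary symmetric polynomials $\sigma_s$ (Choe et al., 2004). If all $o_l$ lie in an open half-plane bounded by a line through zero, the Gauss–Lucas theorem applied to $\prod_l(t+o_l)$ shows that $\sigma_s(o)\ne0$.

Put $\kappa=\sigma_s(o_{-k})/\sigma_{s-1}(o_{-k})$. Then $\sigma_s(o)=\sigma_{s-1}(o_{-k})(o_k+\kappa)$ and $\pi_k=1/(1+\kappa/o_k)$. If $|\arg\kappa|>\pi/4$, then $-\kappa$ and the $o_l$ with $l\ne k$ lie in such a half-plane, yet $\sigma_s$ vanishes at $o_k=-\kappa$. This is impossible. Hence $|\arg\kappa|\le\pi/4$, so $\mathrm{Re}(\kappa/o_k)\ge0$ and $|\pi_k|\le1$. $\square$

Now condition on a training sample for which the conclusion of Lemma 1 holds. Put $\Delta=e-\hat e$ and $\beta(u)=E_x(\alpha\Delta)$. For a new cluster, let $\mathcal F_D$ be generated by $(X,U,\mathcal Y)$, the treatments in $H\cup D$, and the numbers treated in the groups $G_r\setminus D$.

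**Lemma 3.** *Under the conditions of Theorem 1, there is an event $\mathcal G_D\in\mathcal F_D$ whose complement has negligible probability, on which*
$$
E(w_D\mid\mathcal F_D)=\sum_{k\notin D}(A_k-p_k)+n\beta(U)+\tilde O(n^{3/4}\delta).\tag{A2}
$$
*Moreover, $\|w_D1_{\mathcal G_D}-W\|_2=\tilde O(n^{3/8})$. The bounds are uniform in $D$.*

*Proof.* Put $\epsilon=n^{-3/8}$ and $N_r=|G_r\setminus D|$, and note that $\delta=\tilde O(\epsilon)$. Functions of $u$ are evaluated at $U$ unless stated otherwise, and a subscript $k$ means evaluation at $X_k$. Let $\bar\omega=\lambda/v$ and
$$
J=I-\lambda\lambda^{\mathrm T}/v=E_x\{d(\omega-\bar\omega)(\omega-\bar\omega)^{\mathrm T}\}.
$$
Since $\rho<1$ on the compact set $\mathcal U$, $J$ is uniformly positive definite. From $Jb=(1-\rho^2)\lambda$ we obtain
$$
\alpha=1-\lambda^{\mathrm T}J^{-1}(\omega-\bar\omega).\tag{A3}
$$

*The event.* Let $\mathcal G_D$ be the event that $|\hat u-U|\le\epsilon\log m$ and that, in every group $G_r\setminus D$:

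- the number treated is within $N_r^{1/2}\log m$ of the sum of the $p_k$;
- the averages of $d$, $d\omega$, $d\omega\omega^{\mathrm T}$, $\Delta/\delta$ and $\omega\Delta/\delta$ are within $N_r^{-1/2}\log m$ of their means given $U$.

By Hoeffding's inequality, its complement has negligible probability. We work on $\mathcal G_D$.

*The group statistics.* Lemma 1 and Cauchy's estimate give $\hat\omega(X_k,\hat u)=\omega_k+\tilde O(\epsilon)$. The matrix $J_r$ is the conditional covariance of $T_r$ under the probabilities $\hat e(X_k,\hat u)$. Lemma 2(b) thus gives
$$
J_r=N_r\{J+\tilde O(\epsilon)\}.\tag{A4}
$$
Given $\mathcal F_D$, the $\hat g_r$ are independent. By Lemma 2(b), their variances are $O(1/N_r)$. Call their means $\bar g_r$.

Under the probabilities $\hat e(X_k,U)$, the mean of $\hat g_r$ would be $g_r(U)$. Move the log odds linearly from these values to the true ones. The increment for unit $k$ is $\nu_k'=\Delta_k/d_k+O(\delta^2)$. Along the path, the derivative of the conditional mean of $T_r$ is its conditional covariance with $\sum_k\nu_k'A_k$. Lemma 2(b) and (A4) give
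$$
\bar g_r-g_r(U)=J^{-1}E_x\{(\omega-\bar\omega)\Delta\}+\tilde O(\epsilon\delta)=O(\delta).\tag{A5}
$$

*The recursion.* The polydisc of radius $L^{-2}/2$ about $\hat u$ lies in $\mathcal U^+$, and on it the odds of $\hat e(X_k,z)$ have arguments tending to zero. By Lemma 2(c) and (A4), $g_r$ is holomorphic and bounded there by a constant.

Let $\mathbb D$ be the concentric polydisc of radius $L^{-5}$, which contains $U$. Since $\nabla g_r(\hat u)$ is the identity, Cauchy's estimate shows that $\nabla g_r$, and hence $Qg_r$, is within $O(1/L)$ of the identity on $\mathbb D$. In particular, $g_r(U)=\tilde O(\epsilon)$.

Run (5) with arbitrary vectors $y_0,\dots,y_K$ in place of $\hat g_0,\dots,\hat g_K$, and write $P(y)=\sum_{r=0}^{K+1}F_r(\hat u)$. The function $F_r$ is multilinear in $y_0,\dots,y_{r-1}$, and $F_1(\hat u)=\nabla F_0(\hat u)^{\mathrm T}y_0$. By the maximum principle, each entry of $QF$ is bounded on $\mathbb D$ by $2L^5\sup_{\mathbb D}|F|$. Therefore
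$$
\sup_{\mathbb D}|F_r|\le Cn\prod_{l<r}(CL^5|y_l|).\tag{A6}
$$
When $y_r=g_r(U)$ for all $r$, we have $F_{r+1}(U)=QF_r(U)(U-\hat u)=F_r(U)-F_r(\hat u)$. Summing over $r$ and using (A6),
$$
P\{g(U)\}-F_0(U)=F_{K+1}(\hat u)-F_{K+1}(U)=O(n2^{-K}),\tag{A7}
$$
which is negligible.

*The mean.* By independence and multilinearity, $E\{P(\hat g)\mid\mathcal F_D\}=P(\bar g)$. Replace $g_l(U)$ by $\bar g_l$ one argument at a time. By (A5) and (A6), the terms with $r\ge2$ change in total by at most
$$
Cn\delta\sum_{r\ge2}r(CL^5)^r\tilde O(\epsilon)^{r-1}=\tilde O(n\epsilon\delta).
$$
Together with (A7), this gives
$$
P(\bar g)=F_0(U)+\nabla F_0(\hat u)^{\mathrm T}\{\bar g_0-g_0(U)\}+\tilde O(n\epsilon\delta).
$$
All but $\tilde O(n^{3/4})$ units belong to $G_0\setminus D$. Hence
$$
\nabla F_0(\hat u)=n\lambda+\tilde O(n^{3/4}),\qquad\sum_{k\notin D}p_k-F_0(U)=nE_x(\Delta)+\tilde O(n^{3/4}\delta).
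$$
Substituting these and (A5), and using (A3), we obtain (A2).

*The linear approximation.* Given $\mathcal F_D$, each $\hat g_r$ has $L_2$ norm $\tilde O(\epsilon)$. By (A6) and independence, the terms of $P(\hat g)$ with $r\ge2$ have total conditional $L_2$ norm $\tilde O(n\epsilon^2)=\tilde O(n^{1/4})$. Also $n\delta=\tilde O(1)$. Thus, in conditional $L_2$ norm,
$$
w_D=\sum_{k\notin D}(A_k-p_k)-\nabla F_0(\hat u)^{\mathrm T}J_0^{-1}\sum_{k\in G_0\setminus D}\hat\omega(X_k,\hat u)(A_k-\pi_k)+\tilde O(n^{1/4}),
$$
where $\pi_k=E(A_k\mid\mathcal F_D)$.

By Lemma 2(b), replacing $\nabla F_0(\hat u)^{\mathrm T}J_0^{-1}$ with $\lambda^{\mathrm T}J^{-1}$, and $\hat\omega(X_k,\hat u)$ with $\omega_k$, costs $\tilde O(n^{1/4})$. The $A_k-\pi_k$ sum to zero over $G_0\setminus D$, so we may subtract $\bar\omega$ from $\omega_k$. Lemma 2(a), with $\eta=\tilde O(n^{-1/2})$, and the bound $\sum_kd_k(\omega_k-\bar\omega)=\tilde O(n^{1/2})$ show that replacing $\pi_k$ with $p_k$ then costs $\tilde O(1)$.

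Finally, extending both sums to all units adds $\tilde O(n^{3/4})$ terms that are centered and independent given $(X,U)$. This costs $\tilde O(n^{3/8})$ in unconditional $L_2$ norm. By (A3), the result is $W$. The contribution of $W$ outside $\mathcal G_D$ is negligible because $|W|\le Cn$. $\square$

### Appendix C. Proof of Theorem 1

There are $O(n^{1/8})$ cells. The usual variance bound for a histogram regression gives $E\{\hat y(\mathcal C)-\bar y(\mathcal C)\}^2=O(n^{1/8}/m_1)$. With probability tending to one, the training sample therefore satisfies both the conclusion of Lemma 1 and $\|\hat y(\mathcal C)-\bar y(\mathcal C)\|_2\le m^{-1/4}$, where the norm refers to a new cluster. Condition on such a training sample.

Let $Z^\circ$ be $Z$ with each $w_D$ replaced by $w_D1_{\mathcal G_D}$. By a union bound, $Z_i^\circ=Z_i$ for all $i>m_1$ with probability tending to one.

*Bias.* The outcome $Y_j$ is $\mathcal F_{\{j\}}$-measurable, and $\mathcal C$ is $\mathcal F_H$-measurable. Also, $\sum_{k\notin H}(A_k-p_k)$ has mean zero given $(X,U)$ and the treatments in $H$. Hence (1) and (A2) give
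$$
E(Z^\circ)=\theta+nE[\{\bar Y-\hat y(\mathcal C)\}\beta(U)]+\tilde O(n^{3/4}\delta).
$$
By Lemma 1 and Cauchy's estimate, $\beta$ and its gradient are $\tilde O(\delta)$ within distance $L^{-2}/2$ of $\mathcal U$. Outside an event of negligible probability, $|\hat u-U|\le n^{-3/8}\log m$. On that set, $\beta(U)$ differs by $\tilde O(\delta n^{-1/(8q)})$ from a function of $\mathcal C$ that is bounded by $\tilde O(\delta)$. Every function of $\mathcal C$ is orthogonal to $\bar Y-\bar y(\mathcal C)$. Therefore
$$
E(Z^\circ)-\theta=\tilde O\{n\delta(n^{-1/(8q)}+m^{-1/4}+n^{-1/4})\}=o\{(n/m)^{1/2}\}.
$$

*Linearization.* We have $E(W^4)\le Cn^2$, and $\hat y$ and $\bar y$ are bounded by one. Lemma 3 and Hölder's inequality give $\|Z^\circ-\zeta\|_2=o(n^{1/2})$. Since the clusters are independent, this bound and the bias bound prove (7).

As $E(\zeta^4)\le Cn^2$, Lyapunov's theorem gives normality along subsequences on which $\sigma_m$ has a positive limit. Along subsequences on which $\sigma_m\to0$, Chebyshev's inequality suffices. The same two moment bounds give $\hat\sigma^2-\sigma_m^2=o_p(1)$.

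*Smooth outcome laws.* Let $s^*$ be the integer part of $\sum_kp_k$, and put
$$
Y^*=n^{-1}\sum_j\{p_jY_j(1,s^*)+(1-p_j)Y_j(0,s^*)\}.
$$
Smoothness and Assumption 2 give $E|Y_j-Y_j(A_j,s^*)|\le(B/n)E|S_j-s^*|=O(n^{-1/2})$. The average of the $Y_j(A_j,s^*)$ is within $O(n^{-1/2})$ of $Y^*$ in $L_2$. Since all these variables are bounded, $\|\bar Y-Y^*\|_4\to0$.

In $E(\zeta^2)$ we may thus replace $\bar Y$ by $Y^*$, and drop the units of $H$ from $W$, at a cost of $o(n)$. Condition on $(X,U,\mathcal Y)$ and the treatments in $H$, apply the law of large numbers to $\sum_{k\notin H} d_k\alpha_k^2$, and restore $\bar Y$. This gives
$$
\frac{E(\zeta^2)}n=E\Big[\frac{v(U)}{1-\rho^2(U)}\{\bar Y-\bar y(\mathcal C)\}^2\Big]+o(1).
$$
The function $v/(1-\rho^2)$ is continuous, so its value at $U$ is within $o_p(1)$ of a bounded function of $\mathcal C$. Since $\mathrm{var}(\bar Y\mid\mathcal C)\le1$, the right side is at most $V+o(1)$. $\square$

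### Appendix D. Proof of Theorem 2

All three parts use one family of outcome laws. Given a function $\mu(X,U,s)$ and a number $t$ with $|t\mu|\le1$, let $\Xi$ be uniform on $[-1,1]$ and independent of $(X,U,A)$. Set
$$
Y_j(a,s)=\operatorname{sign}\{t\mu(X,U,a+s)-\Xi\}\qquad(j=1,\dots,n).
$$
Assumptions 1 and 2 hold. The law is smooth if $|t\{\mu(X,U,s+1)-\mu(X,U,s)\}|\le B/n$ for all $s$.

All observed outcomes in a cluster are equal. Relative to $t=0$, the observed data of a cluster have density $1+tY_1\eta$, where $\eta=E\{\mu(X,U,S)\mid X,A\}$. With $\Lambda=\sum_kp_k$, the target (1) is
$$
\theta_t=t\,\frac{n-1}{n}\,E\{\mu(X,U,S)(S-\Lambda)\}.\tag{A8}
$$

For (i) and (ii), take a smooth function $\chi$ with compact support in the interior of $\mathcal U$, and put
$$
\mu(X,U,s)=\chi(U)(s-\Lambda)+\frac{\operatorname{div}(\chi fb)(U)}{f(U)}.
$$
Then $|\mu|\le Cn$, so the outcome laws are well defined and smooth for $|t|\le c/n$. By (A8), $\theta_t=t(n-1)E(\chi v)$.

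The gradient in $u$ of $\log\mathrm{pr}(A\mid X,U=u)$ is $\sum_k\omega_k(A_k-p_k)$. Integrating the divergence term by parts therefore gives
$$
\eta=E\Big\{\chi(U)\sum_k(1-b^{\mathrm T}\omega_k)(A_k-p_k)\ \Big|\ X,A\Big\}.
$$
By Jensen's inequality and (2),
$$
E(\eta^2)\le n\sigma_\chi^2,\qquad\sigma_\chi^2=E\{\chi^2v(1-\rho^2)\}.\tag{A9}
$$

*Part (ii).* Choose $\chi\ge0$, not identically zero, supported where $\rho=1$. Then $\eta=0$ by (A9), so the distribution of the observed data does not depend on $t$. As $t$ ranges over $[-c/n,c/n]$, $\theta_t$ covers an interval about zero whose length is bounded below uniformly in $n\ge2$.

*Part (i).* Let $\chi\neq0$, and put $t=\tau(mn\sigma_\chi^2)^{-1/2}$ for a fixed $\tau\in\mathbb R$. Since $n/m\to0$, we have $nt\to0$. The outcome laws are thus eventually smooth, and $t\eta\to0$ uniformly.

At $t=0$, $Y_1$ is a random sign independent of $\eta$. A Taylor expansion of $\sum_i\log(1+tY_{i1}\eta_i)$ and Lindeberg's theorem show that, along subsequences, the model is locally asymptotically normal in $\tau$. Its information is $\lim E(\eta^2)/(n\sigma_\chi^2)$, which is at most one by (A9). Moreover, $(m/n)^{1/2}\theta_t\to\tau E(\chi v)/\sigma_\chi$.

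The local asymptotic minimax theorem (van der Vaart, 1998, Chapters 8 and 9) now gives the bound in (i) with $\{E(\chi v)\}^2/\sigma_\chi^2$ in place of $V$. Letting $\chi$ tend to $1/(1-\rho^2)$ in $L_2$ makes this ratio tend to $V$.

*Part (iii).* Take
$$
\mu(X,U,s)=1(s=0)\{E(\Lambda\mid X,S=0)-\Lambda\},\qquad t=\pm\min(1,B)/n^2.
$$
Both outcome laws are smooth, and $\eta=0$. By (A8), $|\theta_t|\ge(|t|/2)E\{1(S=0)\,\mathrm{var}(\Lambda\mid X,S=0)\}$. Since $\mathrm{pr}(S=0\mid X,U)\ge c^n$, the last expectation is at least $c^nE\{\mathrm{var}(\Lambda\mid X)\}$. With $U'$ an independent copy of $U$,
$$
E\{\mathrm{var}(\Lambda\mid X)\}\ge\frac n2\,E\{e(X_1,U)-e(X_1,U')\}^2,
$$
and the right side is positive by Assumption 3. The two values of $\theta$ have opposite signs, so they differ by at least $\exp(-Cn)$. $\square$
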